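# What a Publicly Estimated Subspace Is Worth: Optimal Private ERM for Every Gradient Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private convex empirical risk minimization (ERM) when $m$ of the $n$ records are public and the per-example gradients lie near unknown low-dimensional subspaces. Existing analyses of publicly estimated subspaces pay an estimation error of order $1/\sqrt m$, which is also the error of training on the public records alone. We determine the minimax rate. Suppose that for every $j$, all gradients lie within distance $\sigma_j$ of some subspace of dimension less than $j$. Write $M=m+1$ and $N=\varepsilon n$, and assume $2M\le N$. Up to logarithmic factors, the optimal excess risk of constrained ERM in $\mathbb R^p$ is

$$\max_{j\le k\le p,\ j\le M}\ \min\Big\{\frac{\sigma_j\sqrt j}{M},\ \frac{\sigma_jk}{\sqrt j\,N},\ \frac{\sigma_k\sqrt p}{N}\Big\}.$$

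In particular, a subspace of approximate rank $r$ costs $\sqrt r/m$ to estimate, with no eigengap and no dependence on $p$. An efficient first-order algorithm attains this rate. At exact rank $r$, a second algorithm attains $\sqrt{r/(MN)}$, which can be polynomially better than the optimal rate from either source of data alone. We also find the optimal unconstrained rate for polynomially decaying profiles.

## 1 Introduction

Private convex ERM in $\mathbb R^p$ has worst-case excess risk of order $\sqrt p/(\varepsilon n)$ [BST14]. A common remedy is to estimate a gradient subspace from public records and add noise only inside it. Kairouz, Ribero, Rush and Thakurta [KRRT20] analyse a noisy AdaGrad of this kind. For gradients of constant rank, they state an excess risk of $\tilde O(1/(\varepsilon n))$ plus the angle between the true and estimated subspaces.

The available bound on that angle decays as $1/\sqrt m$ and requires an eigengap [ZWB21]. Reaching risk $1/(\varepsilon n)$ this way takes $(\varepsilon n)^2$ public records, at which point the private records could be discarded. For general convex losses, combining the two sources cannot improve the population rate [UMBGA24]. It has therefore been unclear how much a publicly estimated subspace helps, even when the gradients have the structure that motivates it.

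We answer this question for every rate of decay of the gradients away from low-dimensional subspaces.

### 1.1 Problem Definition

Let $D=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal P$. We identify a record $z$ with a convex loss $\ell(\cdot;z)$ on $\mathbb R^p$ and a fixed choice of subgradients $\nabla\ell(\cdot;z)$. Let $\mathcal C$ be a closed convex subset of the unit ball, and put

$$\mathcal L(\theta;D)=\frac1n\sum_{i=1}^n\ell(\theta;z_i),\qquad \mathsf{Risk}(\theta)=\mathcal L(\theta;D)-\min_{u\in\mathcal C}\mathcal L(u;D).$$

The first $m$ records are public, as when some users opt in. An algorithm is *private* if, on all datasets, it is $(\varepsilon,\delta)$-differentially private under replacement of any one of the other $n-m$ records. Its output must lie in $\mathcal C$, except in Section 5. Throughout,

$$M=m+1,\qquad N=\varepsilon n,\qquad 0<\varepsilon\le1,\qquad 0<\delta<1,\qquad 2M\le N.$$

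**Definition 1.1.** Let $\sigma_1\ge\dots\ge\sigma_p\ge0$. The distribution $\mathcal P$ has *gradient profile* $\sigma$ if for each $j$ there is a subspace of dimension less than $j$ that is within distance $\sigma_j$ of $\nabla\ell(\theta;z)$, for almost every $z$ and all $\theta\in\mathcal C$.

This is the restricted Lipschitz condition of [LLH+22], imposed on individual records. The algorithm may know $\sigma$, but it does not know the subspaces. We normalize the Lipschitz constant to $\sigma_1=1$.

The rank assumption in [KRRT20] concerns the *averaged* gradient. Without a subspace oracle, that assumption alone does not help in the constrained setting: the hard linear losses of [BST14] satisfy it with rank one.

### 1.2 Our Contributions

**The optimal rate for every profile.** Define

$$\rho=\max_{\substack{1\le j\le k\le p\\ j\le M}}\min\Big\{\frac{\sigma_j\sqrt j}{M},\ \frac{\sigma_jk}{\sqrt j\,N},\ \frac{\sigma_k\sqrt p}{N}\Big\},\qquad \rho_\infty=\max_{j\le\min(M,p)}\frac{\sigma_j\sqrt j}{M}.\tag{1}$$

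**Theorem 1.2** (Informal version of Theorems 4.3 and 4.4). *For $\delta\le c/n$, the minimax expected excess risk over problems with profile $\sigma$ lies between $c\rho$ and $\rho\cdot\operatorname{polylog}(np/\delta)$.*

Evaluating (1) gives the following rates, up to constants.

| Gradient structure | $\sigma_j$ | $\rho$ |
|---|---|---|
| None | $1$ | $\min\{M^{-1/2},\ \sqrt p/N\}$ |
| Rank $r\le M$, residual $\gamma>0$, $p\to\infty$ | $1$ for $j\le r$, then $\gamma$ | $\sqrt r/M+\gamma/\sqrt M$ |
| Power law, $p\to\infty$ | $j^{-a}$ | $M^{-\min(1,\,a+1/2)}$ |
| Exact rank $r$ | $\mathbf 1\{j\le r\}$ | $\min\{M^{-1/2},\ \frac{\sqrt p}N,\ \frac rN,\ \sqrt{\frac r{MN}}\}$ |
| Intrinsic dimension $r\le p$ | $\min(1,\sqrt{r/j})$ | $\min\{M^{-1/2},\frac{\sqrt r}M,\frac{\sqrt p}N,\frac{(rp)^{1/3}}N,(\frac{rp}{MN^3})^{1/4}\}$ |

For example, take exact rank $r=N^{3/4}$, $M=N^{1/2}$ and $p=N^2$. The public records alone give $N^{-1/4}$, and so does the best algorithm without public records. Together they give $N^{-3/8}$.

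**An efficient, dimension-independent algorithm.**

**Theorem 1.3** (Informal version of Theorem 3.2). *A first-order algorithm that knows only the Lipschitz constant has expected excess risk $O(\rho_\infty\log^2(2M)\log(e/\delta))$, for all profiles simultaneously.*

This is optimal up to logarithms whenever $p\ge N$ and $\sigma_{\lceil N\rceil}\sqrt p\ge N\rho_\infty$, since then $\rho=\rho_\infty$. At constant rank it reaches risk $\tilde O(1/(\varepsilon n))$ with order $\varepsilon n$ public records, in place of $(\varepsilon n)^2$. By the second row of the table, this many are necessary in high dimension for any positive residual.

### 1.3 Techniques

**Tracking subspaces.** We never bound an angle between subspaces. We keep one subspace per scale and enlarge it when a public gradient is far from it. The part of a gradient that projection discards is made orthogonal to the current iterate, so only its inner product with the optimum matters. The discarded parts of public gradients at one scale are mutually orthogonal. Bessel's inequality then gives the $1/m$ rate.

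**Recovering the residual privately.** To reach $\rho$, we release the discarded parts with noise whose covariance depends on the private data. This covariance is a regularized variant of Tyler's estimator, which we prove is stable on every dataset. It down-weights a few records. The public subspaces ensure that no small set of residuals points in a common direction, which limits the resulting bias.

**Lower bound.** We plant $j$ randomly rotated clusters, each too rare to appear reliably among the public records. Every point in a cluster has a direction orthogonal to all the other points, and a private output can barely correlate with that direction.

### 1.4 Other Related Work

The closest results are [KRRT20], [ZWB21] and [UMBGA24]. The last also shows that $\tilde O(\varepsilon n)$ unlabeled public records give the rate $1/\sqrt{\varepsilon n}$ for generalized linear models. Splitting a gradient into a public-subspace part and a residual appears in [YZCL21], and noise shaped by a given ellipsoid in [ADFJT21]. Unconstrained dimension independence is studied in [SSTT21, LLH+22], and through random projections in [ABGMU22].

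Private subspace recovery is possible under exact low rank or large spectral gaps [SS21, Tsf24]. Our lower bound is a fingerprinting argument [BUV14]. It is related to the tightly clustered instances of [PTU24], and to the random subspaces that [GLSUZ26] use for mean estimation with unknown covariance.

We borrow three further ideas. Lemma 3.1 is a volume argument of the kind used for greedy reduced bases [DPW13]. Noise with a stable data-dependent covariance comes from [BGSUZ21, KMV22, BHS23], and our estimator builds on [Tyl87, Wie12]. Multilevel debiasing [BG15] was used for private optimization with sparse gradients in [GGKKM24].

### 1.5 Notation

$\Pi_W$ is the orthogonal projector onto $W$. The letters $c$ and $C$ denote positive absolute constants. The symbol $\lesssim$ hides a constant and a fixed power of $\log(np/\delta)$. For $s\ge1$, put

$$k_s=\#\{j:\sigma_j>2^{-s}/4\}\ge1.$$

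All gradients then lie within $2^{-s}/4$ of a subspace of dimension $k_s$. Our algorithms clip gradients to norm one. This changes nothing under Definition 1.1, and it lets the privacy proofs apply to arbitrary data.

## 2 Background

**AdaGrad.** Given vectors $G_t$, let $\theta_{t+1}$ be the projection of $\theta_t-\eta_tG_t$ onto $\mathcal C$, where $\eta_t=(2/\sum_{u\le t}\|G_u\|^2)^{1/2}$. Then $\sum_t\langle G_t,\theta_t-\theta\rangle\le3(\sum_t\|G_t\|^2)^{1/2}$ for all $\theta\in\mathcal C$ [SM10]. Let $\theta^*$ minimize $\mathcal L$ over $\mathcal C$. By convexity, the average iterate $\bar\theta$ satisfies

$$\mathbb E\,\mathsf{Risk}(\bar\theta)\le\frac3T\Big(\sum_t\mathbb E\|G_t\|^2\Big)^{1/2}+\frac1T\sum_t\mathbb E\langle\nabla\mathcal L(\theta_t)-G_t,\ \theta_t-\theta^*\rangle.\tag{2}$$

**Differential privacy.** Fix $\alpha=1+(2+\log(1/\delta))/\varepsilon$. The *cost* of a mechanism is the supremum of $\log\int P^\alpha Q^{1-\alpha}$ over its output laws $P,Q$ on neighboring datasets. Costs add under adaptive composition, and total cost at most $2$ implies $(\varepsilon,\delta)$-privacy [Mir17].

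For $P=\mathcal N(0,I)$ and $Q=\mathcal N(\Delta,I+X)$ with $\alpha\|X\|_F\le1/2$, Gaussian integration gives

$$\log\!\int\! P^\alpha Q^{1-\alpha}=\frac{\alpha(\alpha-1)}2\Delta^{\top}(I+\alpha X)^{-1}\Delta+\frac12\log\frac{\det(I+X)^\alpha}{\det(I+\alpha X)}\le\alpha^2(\|\Delta\|^2+\|X\|_F^2).\tag{3}$$

Suppose each record contributes a vector $v_i$ with $v_iv_i^\top\preceq B$, where $B$ is determined by public information and earlier outputs. By (3), releasing $\sum_iv_i+\mathcal N(0,4T\alpha^2B)$ costs at most $1/T$.

**Public draws.** Sample $m$ indices independently and uniformly from $[n]$. Renumber their distinct values $1,2,\dots$ in order of first appearance, and take the records with these numbers. All of these records are public. Conditionally on the multiset $D$, its order is uniformly random, so the resulting *public draws* are i.i.d. uniform on $D$.

All other steps of our algorithms are symmetric in the records. In the upper bounds we therefore condition on the multiset and treat $\theta^*$ as fixed.

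## 3 Analysis of AdaGrad on Tracked Subspaces

### 3.1 Algorithm Description

Let $S=\lceil\log_22M\rceil$ and $T=M^2$. The algorithm maintains subspaces $V_1\subseteq\dots\subseteq V_S$, all initially zero.

At a point $\theta$, put $W_0=\{0\}$ and $W_s=V_s+\operatorname{span}(\theta)$. The *level* of a gradient $g$ is the least $s\in[S]$ with $\operatorname{dist}(g,W_s)>2^{-s}$, or $\infty$ if there is none. For $g$ of level $s$, define

$$g^\parallel=\Pi_{W_{\min(s,S)}}g,\qquad g^\perp=g-g^\parallel.$$

Also put $B=S\sum_{s=1}^S4^{1-s}\Pi_{W_s}$.

> **Algorithm 1.** Run AdaGrad for $M$ blocks of $M$ steps and output $\bar\theta$.
>
> 1. At step $t$, split each $g_i=\nabla\ell(\theta_t;z_i)$ at $\theta_t$, and use $G_t=\frac1n\big(\sum_ig_i^\parallel+\mathcal N(0,4T\alpha^2B)\big)$.
> 2. After block $b\le m$, choose a uniformly random iterate $\theta$ of that block. Let $g$ be the gradient of the $b$-th public draw at $\theta$. If its level $s$ is finite, add $g$ and $\theta$ to each of $V_s,\dots,V_S$.

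### 3.2 Risk Analysis

The profile limits how often a subspace can grow.

**Lemma 3.1** (Appendix A.1). *Let $s\ge1$. Suppose each of the gradients $g_1,\dots,g_h$ is at distance more than $2^{-s}$ from the span of its predecessors. Then $h\le(s+1)k_s$.*

**Theorem 3.2** (Appendix A.2). *Algorithm 1 is private. If $\mathcal P$ has profile $\sigma$, then*

$$\mathbb E\,\mathsf{Risk}(\bar\theta)\le C\log^2(2M)\log(e/\delta)\,\rho_\infty.$$

## 4 Private Pre-conditioning of the Residual

When $\rho\ll\rho_\infty$, the private records reveal useful directions that the public records miss. The algorithm of this section uses both sources. It takes an integer parameter $S\ge1$.

### 4.1 Estimating subspaces from whole loss functions

Let $K(z)$ be the set of gradients of record $z$ on $\mathcal C$. To *extend* a subspace by $z$ at scale $s$, repeatedly add an element of $K(z)$ at distance more than $2^{-s}$ from the current subspace, until none remains. These choices follow a fixed measurable rule.

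Take two disjoint groups of $m'=\lfloor m/2\rfloor$ public draws. For each $s\in[S]$, define the following, with $V_0=X_0(z)=\{0\}$.

* $V_s$ is obtained from $\{0\}$ by extending at scale $s$ by the first $\iota$ draws of the first group, where $\iota$ is uniform on $\{0,\dots,m'\}$.
* $X_s(z)$ is the extension of $V_s$ by $z$ at scale $s$.
* $W_s$ is the sum of $V_s+V_{s-1}$ and all $X_s(z)+X_{s-1}(z)$ with $z$ in the second group.

For $g\in K(z)$, put $\Delta_s=\Pi_{X_s(z)}g-\Pi_{X_{s-1}(z)}g$ and

$$x_s=\tfrac13(I-\Pi_{W_s})\Delta_s,\qquad x=\sum_sx_s,\qquad g^\parallel=g-3x.$$

We write $x_{i,s}$, $x_i$ and $g_i^\parallel$ for these vectors when $g=\nabla\ell(\theta;z_i)$. In this section,

$$B=(S+1)\Big(4^{-S}I+9\sum_s4^{-s}\Pi_{W_s}\Big).$$

**Lemma 4.1** (Appendix B.1). *For arbitrary data, $\|x_{i,s}\|\le2^{-s}$ and $g_i^\parallel g_i^{\parallel\top}\preceq B$. Under profile $\sigma$, we have $\mathbb E\dim W_s\lesssim k_s$, and there are random numbers $n_s,\Gamma_s$ with*

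$$\mathbb En_s\lesssim nk_s/M,\qquad\mathbb E\Gamma_s\lesssim n/M$$

*such that the following holds at every $\theta\in\mathcal C$. At most $n_s$ of the vectors $x_{i,s}$ are nonzero, and every $\omega\in[0,1]^n$ with at most $b$ nonzero entries satisfies*

$$\Big\|\sum_i\omega_ix_{i,s}\Big\|\le2^{-s}\min\{b,\sqrt{\Gamma_sb},\sqrt{\Gamma_sn_s}\}.$$

### 4.2 A stable pre-conditioner

Let $\|x_i\|\le1$, $\beta\in(0,1]$, $\Lambda=1+2\log(1/\beta)$ and $0<\tau<1/(12\Lambda^2)$. Put $f(t)=\max(t,0)^2/2$. Let $H\succ0$ minimize

$$F(H)=\log\det H+\beta^2\operatorname{Tr}H^{-1}+\tau\sum_if(\log x_i^\top H^{-1}x_i),$$

where zero vectors are omitted. Define

$$q_i=x_i^\top H^{-1}x_i,\qquad\phi_i=\max(\log q_i,0),\qquad w_i=\min(1,3/\sqrt{q_i}),\qquad\mu=\sum_iw_ix_i.$$

**Lemma 4.2** (Appendix B.2). *The minimizer exists and is unique, and $\phi_i\le\Lambda$. Moreover:*

1. *If $\alpha\tau\Lambda^2\le c$, releasing a sample of $\mathcal N(\mu,H/\tau^2)$ costs at most $C\alpha^2\tau^2\Lambda^4$.*
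2. *$\operatorname{Tr}H\le\beta^2p+\tau\sum_i\phi_i\|x_i\|^2$.*
3. *If every $x_i$ is within $\beta/2$ of a subspace of dimension at most $k'$, then $\tau\sum_i\phi_i\le2k'$. In particular, at most $k'/\tau$ weights differ from $1$.*

### 4.3 The optimal rate

A large $\tau$ gives little bias but costs too much to use at every step. We therefore use several values of $\tau$ and sample the expensive ones rarely.

> **Algorithm 2.** Put $\beta=2^{-S}$, $J=\lceil\log_2n\rceil$, $T=4^J$, $\tau=c/(\alpha\Lambda^2\sqrt{J+1})$ and $\tau_l=2^{-l}\tau$. Build the subspaces of Section 4.1. Run $T$ steps of AdaGrad as follows, and output $\bar\theta$.
>
> 1. Split the gradients at $\theta_t$ as $g_i=g_i^\parallel+3x_i$.
> 2. For $l=0,\dots,J$, independently, set $A_l=4^{J-l}(\tilde\mu_l-\tilde\mu_{l+1})$ with probability $4^{l-J}$, and $A_l=0$ otherwise. Each occurrence of $\tilde\mu_l$ is a fresh release from Lemma 4.2 with parameter $\tau_l$, and $\tilde\mu_{J+1}=0$.
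> 3. Use $G_t=\frac1n\big(\sum_ig_i^\parallel+\mathcal N(0,4T\alpha^2B)+3\sum_lA_l\big)$.

**Theorem 4.3** (Appendix B.3). *For every $\sigma$ and $\mathcal C$, there is a private algorithm with $\mathbb E\,\mathsf{Risk}\lesssim\rho$ for all $\mathcal P$ with profile $\sigma$. It is one of noisy gradient descent, Algorithm 1 and Algorithm 2.*

**Theorem 4.4** (Appendix C). *Let $\delta\le c/n$ and let $\mathcal C$ be the unit ball. For every $\sigma$ and every private algorithm, some $\mathcal P$ with profile $\sigma$ forces $\mathbb E\,\mathsf{Risk}\ge c\rho$.*

## 5 Interlude: Public Data in Unconstrained ERM

Now allow any output in $\mathbb R^p$. We still compare it with the best point of the unit ball, and we require Definition 1.1 at all $\theta\in\mathbb R^p$. The formula gains one index and one term:

$$\rho_{\rm unc}=\max_{\substack{j\le k\le d\le p\\ j\le M}}\min\Big\{\frac{\sigma_j\sqrt j}{M},\ \frac{\sigma_jk}{\sqrt j\,N},\ \frac{\sigma_k\sqrt d}{N},\ \sigma_d\Big\}.$$

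**Theorem 5.1** (Appendices C and D). *For every profile and $\delta\le c/n$, the unconstrained minimax risk is at least $c\rho_{\rm unc}$, even if a global minimizer lies in the unit ball. If $\sigma_{2j}\le2^{-a}\sigma_j$ for all $j\le p/2$ and a fixed $a>1/2$, then the minimax risk is at most $C_a\,\rho_{\rm unc}\operatorname{polylog}(n/\delta)$.*

For $\sigma_j=j^{-a}$ and large $p$, the rate is $\min\{1/M,\ N^{-1+1/(1+2a+2a^2)}\}$. Thus public records give a polynomial gain even in a setting where dimension independence is possible without them.

## 6 Discussion

The angle between two subspaces overstates the cost of estimating a gradient subspace. For optimization that cost decays as $1/m$, and private estimation can reduce it further by the amount given in (1).

The results have limitations. Algorithm 2 searches each record's gradient set and uses exact minimizers, and we do not claim that it runs in polynomial time. Its logarithmic factors include $\log p$, unlike those of Algorithm 1. We treat empirical risk, with public and private records from the same distribution and $2M\le N$. A first-order algorithm that attains (1) in every regime remains open.

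## Appendix A: Proofs for Section 3

### A.1 Lemma 3.1

Write $k=k_s$ and $t=2^{-s}$. We may assume $h\ge2k$. The Gram determinant of the gradients is the product of their successive squared distances, so it exceeds $t^{2h}$.

The $k$ largest eigenvalues of the Gram matrix sum to at most $h$. By the Eckart–Young theorem, the others sum to at most $ht^2/16$. The AM–GM inequality gives

$$t^{2h}<(h/k)^k(t^2/8)^{h-k}.$$

With $y=h/k\ge2$, this says $8^{y-1}<y\,4^s\le2^{y-1}4^s$. Hence $y<s+1$. ∎

### A.2 Theorem 3.2

**Privacy.** For a gradient of level $s$,

$$g^\parallel=\sum_{u\le\min(s,S)}(\Pi_{W_u}-\Pi_{W_{u-1}})g.$$

The $u$-th term lies in $W_u$ and has norm at most $\operatorname{dist}(g,W_{u-1})\le2^{1-u}$. Cauchy–Schwarz gives $g^\parallel g^{\parallel\top}\preceq B$. The subspaces depend only on public records and earlier outputs, so the total cost is at most $1$.

**Noise.** For the analysis, also perform step 2 after block $M$, using one more uniform draw from $D$. By Lemma 3.1, the number of draws of level $s$ is at most

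$$h_s=(S+1)\min(M,k_s).$$

Taking $j=\min(M,k_s)$ in the definition of $\rho_\infty$ gives

$$2^{-s}\sqrt{h_s}\le4\sqrt{S+1}\,M\rho_\infty.\tag{4}$$

Since $h_s$ is nondecreasing in $s$, we have $\dim W_s\le1+2Sh_s$. Thus $\operatorname{Tr}B\le CS^4M^2\rho_\infty^2$. The first term of (2) is therefore at most $3/M+C\alpha S^2M\rho_\infty/n$. This is within the claimed bound, because $\rho_\infty\ge1/M$ and $M\le\varepsilon n$.

**Bias.** The residual $g^\perp$ is orthogonal to the point at which it is computed. So the second term of (2) equals $-\bar{\mathbb E}\langle g^\perp,\theta^*\rangle$, where $\bar{\mathbb E}$ also averages over a uniform step and a uniform record.

The residuals of the draws of level $s$ have norm at most $2^{1-s}$. They are mutually orthogonal, since each is orthogonal to $V_s$ before its update and belongs to $V_s$ afterwards. By Bessel's inequality, their squared inner products with $\theta^*$ sum to at most $4^{1-s}$.

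The $b$-th draw is independent of the iterates and subspaces of block $b$. Averaging over the blocks therefore gives

$$\bar{\mathbb E}\,\mathbf 1\{\text{level}=s\}\le\frac{h_s}M,\qquad\bar{\mathbb E}\big[\langle g^\perp,\theta^*\rangle^2\mathbf 1\{\text{level}=s\}\big]\le\frac{4^{1-s}}M.$$

Residuals of level $\infty$ have norm at most $2^{-S}$. By Cauchy–Schwarz and (4),

$$\bar{\mathbb E}|\langle g^\perp,\theta^*\rangle|\le2^{-S}+\sum_s\frac{2^{1-s}\sqrt{h_s}}M\le CS^{3/2}\rho_\infty.\qquad∎$$

## Appendix B: Proofs of the Upper Bound in Section 4

### B.1 Lemma 4.1

By construction $\|g-\Pi_{X_s(z)}g\|\le2^{-s}$, so $\|\Delta_s\|\le3\cdot2^{-s}$. Also,

$$g^\parallel=(g-\Pi_{X_S(z)}g)+\sum_s\Pi_{W_s}\Delta_s.$$

The claims for arbitrary data follow, the second by Cauchy–Schwarz.

Let $Q_s(z)$ project onto the orthogonal complement of $V_s+V_{s-1}$ inside $X_s(z)+X_{s-1}(z)$. Define

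$$n_s=\#\{i:Q_s(z_i)\ne0\},\qquad\Gamma_s=\max_{u\perp W_s,\ \|u\|\le1}\sum_i\|Q_s(z_i)u\|^2.$$

The vector $x_{i,s}$ lies in $W_s^\perp$. For $u\perp W_s$, it satisfies $|\langle u,x_{i,s}\rangle|\le2^{-s}\|Q_s(z_i)u\|$. Hence it vanishes when $Q_s(z_i)=0$. The bound on $\sum_i\omega_ix_{i,s}$ now follows from the triangle inequality and Cauchy–Schwarz.

**Dimensions.** Append one more independent draw to the first group. By Lemma 3.1, the $m'+1$ successive extensions add at most $(s+1)k_s$ vectors in total. Since $\iota$ is uniform, an independent uniform $z\in D$ satisfies

$$\mathbb E[\dim X_s(z)-\dim V_s]\le\frac{(s+1)k_s}{m'+1}.$$

As $m'+1\ge M/2$, we get $\mathbb E\operatorname{rank}Q_s(z)\lesssim k_s/M$. Together with $\dim V_s\le(s+1)k_s$, this bounds $\mathbb En_s$ and $\mathbb E\dim W_s$.

**Alignment.** We use the matrix Chernoff bound [Tro12]. If $Y_1,\dots,Y_{m'}$ are independent $p\times p$ matrices with mean $I$ and $0\preceq Y_b\preceq RI$, then $\sum_bY_b\succeq m'I/2$ except with probability $pe^{-m'/(8R)}$.

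Let $\lambda=16\log(np)$. If $m'<\lambda$, then $\Gamma_s\le n\lesssim n/M$. Otherwise, condition on $V_s$ and $V_{s-1}$, and put

$$A=\frac1n\sum_iQ_s(z_i)+\frac\lambda{m'}I.$$

Apply the bound to the matrices $A^{-1/2}(Q_s(z)+\frac\lambda{m'}I)A^{-1/2}$, for $z$ in the second group, with $R=2m'/\lambda$. A unit vector $u\perp W_s$ is annihilated by all of these $Q_s(z)$. So with probability at least $1-1/n$, every such $u$ satisfies $\lambda\ge\frac{m'}2u^\top Au$. Thus $\mathbb E\Gamma_s\le2\lambda n/m'+1$. ∎

### B.2 Lemma 4.2

The sum of the first two terms of $F$ tends to infinity when an eigenvalue of $H$ tends to $0$ or $\infty$. The third term is nonnegative and continuously differentiable. Hence a minimizer exists.

Let $y_i=H^{-1/2}x_i/\sqrt{q_i}$, which is a unit vector. Stationarity reads

$$I=\beta^2H^{-1}+\tau\sum_i\phi_iy_iy_i^\top,\qquad\text{equivalently}\qquad H=\beta^2I+\tau\sum_i\frac{\phi_i}{q_i}x_ix_i^\top.\tag{5}$$

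Thus $H\succeq\beta^2I$ and $\phi_i\le\Lambda$. Since $\phi_i/q_i\le\phi_i$, part 2 follows.

**Part 3.** By (5), $\kappa:=\tau\sum_i\phi_i=\operatorname{Tr}(I-\beta^2H^{-1})$. The matrix $I-\beta^2H^{-1}$ is bounded above by both $I$ and $(H-\beta^2I)/\beta^2$. Use the first bound on the given subspace and the second on its complement. This gives $\kappa\le k'+\kappa/4$. Finally, $w_i<1$ implies $\phi_i>2$.

**Growth of $F$.** For symmetric $Y$, define $H_Y$ by $H_Y^{-1}=H^{-1/2}e^YH^{-1/2}$. Put

$$t_i=\log q_i,\qquad u_i=\log(y_i^\top e^Yy_i),\qquad\psi(u)=e^u-1-u.$$

Substituting (5) gives

$$F(H_Y)-F(H)=\operatorname{Tr}\psi(Y)-\tau\sum_i\phi_i\psi(u_i)+\tau\sum_i\big[f(t_i+u_i)-f(t_i)-\phi_iu_i\big].$$

Suppose $\|Y\|_F\le1$, so that $|u_i|\le1$. Each bracket is at least $\phi_iu_i^2/(2\Lambda)$:

* If $t_i\le0$, then $\phi_i=0$ and the bracket is nonnegative.
* If $t_i>0$ and $t_i+u_i\ge0$, the bracket equals $u_i^2/2$.
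* If $t_i>0>t_i+u_i$, it equals $t_i|u_i|-t_i^2/2\ge t_i|u_i|/2$.

On $[-1,1]$ we have $u^2/3\le\psi(u)\le u^2$. Jensen's inequality for $v\mapsto v-1-\log v$ gives $\psi(u_i)\le y_i^\top\psi(Y)y_i$. By (5), it follows that $\tau\sum_i\phi_i\psi(u_i)\le\operatorname{Tr}\psi(Y)$. Therefore

$$F(H_Y)-F(H)\ge\operatorname{Tr}\psi(Y)-\Big(1-\frac1{2\Lambda}\Big)\tau\sum_i\phi_i\psi(u_i)\ge\frac{\|Y\|_F^2}{6\Lambda}.$$

The map $s\mapsto F(H_{sY})$ is convex, because log-sum-exp is convex and $f$ is convex and nondecreasing. Hence, for all symmetric $Y$,

$$F(H_Y)-F(H)\ge\frac{\min(\|Y\|_F^2,\|Y\|_F)}{6\Lambda}.\tag{6}$$

This also proves uniqueness.

**Stability of $H$.** Replace one vector, and write the new minimizer as $H'=H_Y$. Both minimizers dominate $\beta^2I$, and $f$ is $\Lambda$-Lipschitz on $(-\infty,\Lambda]$. So the removed term and the inserted term each change by at most $\tau\Lambda\|Y\|_F$ between $H$ and $H'$. Optimality of $H'$ gives $F(H')-F(H)\le2\tau\Lambda\|Y\|_F$. By (6),

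$$\|Y\|_F\le12\tau\Lambda^2<1.\tag{7}$$

**Stability of $\mu$.** Let $O$ index the unchanged vectors whose weight changes. For $i\in O$ we have $q_i>9/e$, so $\phi_i\ge1$. By (5), $\sum_Oy_iy_i^\top\preceq I/\tau$.

Next, $y_i^\top Yy_i\le u_i\le y_i^\top(e^Y-I)y_i$, so $|u_i|\le2\|Yy_i\|$. It follows that

$$|w_i-w_i'|\sqrt{q_i}\le3|1-e^{-u_i/2}|\le6\|Yy_i\|.$$

Using the bound on $\sum_Oy_iy_i^\top$ twice,

$$\Big\|\sum_O(w_i-w_i')\sqrt{q_i}\,y_i\Big\|\le\frac6{\sqrt\tau}\Big(\sum_O\|Yy_i\|^2\Big)^{1/2}\le\frac{6\|Y\|_F}\tau\le72\Lambda^2.$$

In the norm $\|H^{-1/2}\cdot\|$, the removed and inserted vectors contribute at most $3$ and $3\sqrt e$. Hence $\|H^{-1/2}(\mu-\mu')\|\le80\Lambda^2$. Part 1 follows from (3) and (7), with $\Delta=\tau H^{-1/2}(\mu'-\mu)$ and $X=e^{-Y}-I$. ∎

### B.3 Theorem 4.3

**Choosing the algorithm.** Taking $j=k=1$ in (1) gives $\rho\ge1/N$. Put $\gamma=\rho N/\sqrt p$. If $\gamma>1/8$, noisy gradient descent has risk $\lesssim\sqrt p/N\le8\rho$ [BST14].

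Otherwise, let $k=\#\{j:\sigma_j>\gamma\}\ge1$. Since $\sigma_k\sqrt p/N>\rho$, definition (1) implies

$$\sigma_j\min\Big\{\frac{\sqrt j}M,\ \frac k{\sqrt j\,N}\Big\}\le\rho\qquad\text{for all }j\le\min(k,M).\tag{8}$$

If $k\ge N$, the first term attains the minimum in (8). Then $\rho_\infty\le\rho$, and Algorithm 1 suffices.

If $k<N$, run Algorithm 2 with $\beta=2^{-S}\in[4\gamma,8\gamma)$. Then $S,\Lambda\lesssim1$ and $1/\tau\lesssim1/\varepsilon$. Also $k_s\le k$ for all $s\le S$. Apply (8) with $j=\min(k_s,\lceil kM/N\rceil)$. This index satisfies $j\le M$, $\sigma_j>2^{-s}/4$ and $j\le\max(1,2kM/N)$. We obtain

$$2^{-s}\min\Big\{\frac kN,\ \sqrt{\frac k{NM}},\ \frac{\sqrt{k_s}}M\Big\}\le6\rho.\tag{9}$$

**Privacy.** Replacing a private record changes only its own $g_i^\parallel$ and $x_i$. The noisy sums of the $g_i^\parallel$ cost at most $1$ in total.

Running a mechanism of cost $v\le1$ with probability $\pi$ costs at most $\log(1+\pi(e^v-1))\le2\pi v$. By Lemma 4.2, all the $A_l$ together cost at most

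$$CT\sum_l4^{l-J}\alpha^2\tau_l^2\Lambda^4=C(J+1)\alpha^2\tau^2\Lambda^4.$$

This is at most $1$ when the constant in $\tau$ is small enough.

**Bias and variance.** Condition on the subspaces, and let $k'=k+\sum_s\dim W_s$. We have $3x=\Pi_{X_S(z)}g-\sum_s\Pi_{W_s}\Delta_s$. So all the $x_i$ lie within $(\beta+\beta/4)/3<\beta/2$ of a subspace of dimension at most $k'$. Define

$$\mathcal E=1+\sum_s2^{-s}\min\Big\{\frac{k'}\tau,\sqrt{\frac{\Gamma_sk'}\tau},\sqrt{\Gamma_sn_s}\Big\}+\frac{\beta\sqrt p}\tau+\frac{\sqrt S}\tau\sum_s2^{-s}\sqrt{\min(2k',\tau\Lambda n_s)}.$$

Let $\mu_l$ and $H_l$ be the quantities of Section 4.2 for the parameter $\tau_l$. At most $2^lk'/\tau$ weights differ from one, so Lemma 4.1 gives

$$\Big\|\mu_l-\sum_ix_i\Big\|\le2^l\mathcal E.$$

Parts 2 and 3 of Lemma 4.2, together with $\|x_i\|^2\le S\sum_s\|x_{i,s}\|^2$, give $\sqrt{\operatorname{Tr}H_l}/\tau_l\le2^l\mathcal E$. Also $\|\mu_J\|\le n\le2^J\mathcal E$. Hence, given the past,

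$$\mathbb E\|A_l\|^2\le C4^{J-l}4^l\mathcal E^2=CT\mathcal E^2,\qquad\mathbb E\sum_lA_l=\mu_0.$$

The bias of $G_t$ thus has norm at most $3\mathcal E/n$. By (2), the conditional expected risk is $\lesssim(\mathcal E+\alpha\sqrt{\operatorname{Tr}B})/n$.

**Putting the bounds together.** Lemma 4.1 gives $\mathbb Ek'\lesssim k$. Taking expectations, by Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E\,\mathsf{Risk}\lesssim\frac1n+\frac{\beta\sqrt p}N+\sum_s2^{-s}\Big[\min\Big\{\frac kN,\sqrt{\frac k{NM}},\frac{\sqrt{k_s}}M\Big\}+\min\Big\{\frac{\sqrt k}N,\sqrt{\frac{k_s}{NM}}\Big\}+\frac{\sqrt{k_s}}N\Big].$$

The first two terms sum to at most $9\rho$. Since $1\le k_s\le k$ and $M\le N$, the first minimum in each bracket dominates the other two terms. Now apply (9). ∎

## Appendix C: Proof of the Lower Bounds

We prove Theorem 4.4 and the lower bound of Theorem 5.1 together. Write $\rho$ for the relevant rate and $(j_0,k_0,d)$ for maximizing indices, with $d=p$ in the constrained case. Fix a small absolute constant $c_0$.

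In both constructions below, all losses are nonnegative and vanish at a common point of the unit ball. At least half the records are private. So it suffices to show that $\mathbb E\,\ell(\theta;z_t)\ge c\rho$ for each private index $t$, where $\theta$ is the output.

We use group privacy. If $D$ and $D'$ differ in $b$ private records and $h$ takes values in $[0,1]$, then

$$\mathbb E_Dh(\theta)\le e^{\varepsilon b}\big(\mathbb E_{D'}h(\theta)+b\delta\big).\tag{10}$$

### C.1 The case $d<1/c_0$

Here $\rho\le1/(\sqrt{c_0}N)$. On the dataset of zero losses, we may assume by symmetry that the first coordinate of the output satisfies $\theta_1\le0$ with probability at least $1/2$. Give mass $1/(8N)$ to the loss $(1-\theta_1)_+$, and the remaining mass to the zero loss.

Condition on $z_t$ being nonzero. With probability at least $3/4$, no public record and at most $1/\varepsilon$ other records are nonzero. In that event, (10) gives $\Pr(\theta_1\le0)\ge e^{-2}/2-n\delta$. Hence $\mathbb E\,\ell(\theta;z_t)\ge c/N$.

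### C.2 The construction for $d\ge1/c_0$

Put

$$a=\sigma_{j_0},\qquad j=\lceil c_0j_0\rceil,\qquad\nu=\frac{c_0\rho}{a\sqrt{j_0}},\qquad K=\lceil\nu N\rceil.$$

Let $\gamma=\sigma_{k_0}$ if $K\ge2$, and $\gamma=a$ if $K=1$. We claim that

$$M\nu\le c_0,\qquad j\nu\le c_0,\qquad jK\le\min(k_0,d/2),\qquad\frac{Ka\sqrt j}{\gamma\sqrt d}\le2\sqrt{c_0}.\tag{11}$$

The first two inequalities follow from $\rho\le a\sqrt{j_0}/M$ and $j\le M$. If $K\ge2$, then $K\le2\nu N$, and the last two follow from $\rho\le ak_0/(\sqrt{j_0}N)$ and $\rho\le\gamma\sqrt d/N$. If $K=1$, they follow from $j\le j_0$ and $j\le2c_0d$.

Draw a uniformly random orthonormal family $(u_{g,l})_{g\le j,\,l\le K}$ in the span $\mathbb R^d$ of the first $d$ coordinates. Put

$$v_g=K^{-1/2}\sum_lu_{g,l},\qquad x_{g,l}=\tfrac12(av_g+\gamma u_{g,l}),\qquad\zeta=\frac a{2\sqrt j}.$$

The distribution $\mathcal P$ gives mass $\nu/K\le1/N$ to each loss $(\zeta-\langle x_{g,l},\theta\rangle)_+$. We call $(g,l)$ the *label* of this loss and $g$ its *cluster*. The remaining mass, at least $1/2$, goes to a loss $\ell_0$. This is zero in the constrained case and $\sigma_d(\|\Pi_{\mathbb R^d}\theta\|-1)_+$ in the unconstrained case. All these losses vanish at the unit vector $\sum_gv_g/\sqrt j$.

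To verify Definition 1.1 at index $i$, use the following subspaces:

* $\{0\}$ if $i\le j_0$;
* the span of the $v_g$ if $j_0<i\le k_0$;
* the span of the $u_{g,l}$ if $k_0<i\le d$;
* $\mathbb R^d$ if $i>d$.

It suffices to bound the risk averaged over the random family. The labels of the records are independent of that family.

### C.3 Analysis

**Large outputs.** Let $\mathsf B$ be the event $\|\Pi_{\mathbb R^d}\theta\|>2$, which cannot occur in the constrained case. If $\Pr(\mathsf B\mid z_t=\ell_0)\ge1/50$, then $\mathbb E\,\ell(\theta;z_t)\ge\sigma_d/100\ge\rho/100$, and we are done. Otherwise, privacy gives $\Pr(\mathsf B)\le1/8$ conditionally on any label of $z_t$.

From now on, condition on $z_t$ having label $(g,i)$. Put $\hat\theta=\mathbf 1_{\mathsf B^c}\Pi_{\mathbb R^d}\theta$.

**A dual basis.** The Gram matrix of $x_{g,1},\dots,x_{g,K}$ is

$$\tfrac14\big(\gamma^2I+(a^2+2a\gamma/\sqrt K)\mathbf 1\mathbf 1^\top\big).$$

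Its entries are at most $a^2$ and its eigenvalues are at least $\gamma^2/4$. So the dual basis vectors have norm at most $2/\gamma$. Let $\xi_l$ be the $l$-th dual vector, normalized to unit length. Expanding $x_{g,i}$ in the dual basis gives

$$|\langle x_{g,i},\hat\theta\rangle|\le\frac{2a^2}\gamma\sum_l|\langle\xi_l,\hat\theta\rangle|.$$

Define

$$Z=\sum_l\min\Big\{1,\ \frac{4a\sqrt j}\gamma|\langle\xi_l,\hat\theta\rangle|\Big\}.$$

If $Z\le1/2$ and $\mathsf B$ fails, then $\ell(\theta;z_t)\ge\zeta/2$.

**Applying privacy.** Let $\mathsf U$ be the event that no public record belongs to cluster $g$. By (11), $\Pr(\mathsf U)\ge7/8$.

Fix labels for which $\mathsf U$ holds. Let $D^l$ be the dataset obtained by replacing the $b_l$ records labeled $(g,l)$ with the zero loss. Condition on all vectors $x_{g',l'}$ other than $x_{g,l}$. They determine $D^l$. By rotation invariance, $\xi_l$ is uniform on the unit sphere of their orthogonal complement in $\mathbb R^d$, which has dimension at least $d/2$. So the output on $D^l$ satisfies

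$$\mathbb E|\langle\xi_l,\hat\theta\rangle|\le3/\sqrt d.$$

Apply (10) to each summand of $Z$, and then average over the labels:

$$\mathbb E[Z\mathbf 1_{\mathsf U}]\le\frac{12a\sqrt j}{\gamma\sqrt d}\sum_l\mathbb Ee^{\varepsilon b_l}+\delta\,\mathbb E\sum_lb_le^{\varepsilon b_l}.$$

If $b\sim\operatorname{Bin}(n,1/N)$, then $\mathbb Ee^{\varepsilon b}\le e^2$. Allowing for the fixed label of $z_t$, we get $\mathbb Ee^{\varepsilon b_l}\le e^3$. Write the last sum as a sum over records, and condition on the label of each record in turn. This bounds its expectation by $e^4n$. By (11),

$$\mathbb E[Z\mathbf 1_{\mathsf U}]\le24e^3\sqrt{c_0}+e^4n\delta\le1/8$$

when $c_0$ and $n\delta$ are small enough.

By Markov's inequality, $\ell(\theta;z_t)\ge\zeta/2$ with conditional probability at least $1-\frac18-\frac18-\frac14=\frac12$. Summing over the labels of $z_t$ gives

$$\mathbb E\,\ell(\theta;z_t)\ge j\nu\zeta/4\ge c_0^{3/2}\rho/8.\qquad∎$$

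## Appendix D: Proof of the Upper Bound in Theorem 5.1

Write $\rho=\rho_{\rm unc}\ge1/N$, and set $\sigma_i=0$ for $i>p$. Constants may depend on $a$.

Let $d$ be the least index with $\sigma_d\le2\rho$. If $d=1$, output $0$. Otherwise $\sigma_{d-1}>2\rho$, which has two consequences. First, the decay assumption gives $d=O(N^2)$. Second, the constrained rate (1) of the profile $(\sigma_1,\dots,\sigma_{d-1})$ in dimension $d-1$ is at most $\rho$.

**A random sketch.** Let $\Phi\in\mathbb R^{d'\times p}$ have i.i.d. $\mathcal N(0,1/d')$ entries, where $d'=\lceil Cd\log n\rceil$. On a fixed $r$-dimensional subspace, the singular values of $\Phi$ lie within $\sqrt{r/d'}+x$ of $1$, except with probability $2e^{-d'x^2/2}$ [DS01].

For $l\ge0$, let $E_l$ be the subspace of Definition 1.1 for the index $2^ld$, or $\mathbb R^p$ if this index exceeds $p$. With probability at least $1-n^{-2}$:

* the singular values of $\Phi$ on $E_0$ lie in $[1/2,2]$;
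* for every $l$, the norm of $\Phi$ on $E_l+E_{l+1}$ is at most $2^{l/2+1}$.

Every gradient satisfies $g-\Pi_{E_0}g=\sum_l(\Pi_{E_{l+1}}-\Pi_{E_l})g$. On the event above, it follows that

$$\|\Phi(g-\Pi_{E_0}g)\|\le4\sum_l2^{l/2}\sigma_{2^ld}\le C\sigma_d.\tag{12}$$

**The sketched problem.** By (12), the losses $y\mapsto\ell(2\Phi^\top y;z)$ have profile $C\sigma_{\min(i,d-1)}$ in $\mathbb R^{d'}$. The witnessing subspaces are the images of the original ones under $\Phi\Pi_{E_0}$. Replacing $j$ and $k$ in (1) by their minima with $d-1$ shows that this profile has rate at most $C\rho d'/(d-1)=O(\rho\log n)$.

Apply Theorem 4.3 on the unit ball of $\mathbb R^{d'}$ to obtain $y$, and output $2\Phi^\top y$. This is private for every $\Phi$. Its logarithmic factors involve only $n$ and $\delta$, since $d'$ is polynomial in $n$.

**Approximation.** On the good event, there is a $y^*$ with $\|y^*\|\le1$ and $\Pi_{E_0}(2\Phi^\top y^*-\theta^*)=0$. By (12), every gradient satisfies

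$$\langle g,\,2\Phi^\top y^*-\theta^*\rangle=\langle g-\Pi_{E_0}g,\,2\Phi^\top y^*-\theta^*\rangle\le C\sigma_d.$$

By convexity, the sketched optimum exceeds $\mathcal L(\theta^*;D)$ by $O(\rho)$.

Off the good event, the risk is at most $1+2\sup_g\|\Phi g\|$. The same decomposition and tail bound show that this quantity has second moment $O(1)$. By Cauchy–Schwarz, the bad event contributes $O(1/n)=O(\rho)$. ∎
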